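# A SHORT PROOF OF WEAK CONVERGENCE FOR THE TWO-STEP INERTIAL EXTRAGRADIENT METHOD WITH A NONVANISHING QUASIMONOTONE OPERATOR

Claude

*Autonomous unpublished manuscript*

*We give a short, self-contained proof of the weak convergence theorem of Pitea, Long, Thang and Nghia for the two-step inertial extragradient method. As in their theorem, the operator is quasimonotone and Lipschitz continuous on a real Hilbert space, it is sequentially weakly continuous and has no zero on the feasible set, and the dual problem is solvable. The inertial parameters $\theta\ge0\ge\beta$ are handled together through $s=\theta-\beta$. They need only satisfy $(1+\mu)s(1+s)<(1-\mu)(1-s)^2$, where $\mu\in(0,1)$ is the step size parameter. This range strictly contains the original one.*

**Keywords:** Extragradient method; two-step inertia; variational inequality; quasimonotone operator; weak convergence.

**MSC2020:** 47J20, 47J25, 65K15.

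## 1. Introduction

This paper concerns the convergence of an iterative method for variational inequalities. Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $F\colon H\to H$. The variational inequality and its dual have the solution sets

$$S=\{z\in C:\ \langle Fz,x-z\rangle\ge0\ \text{ for all }x\in C\},\tag{1}$$

$$S_D=\{z\in C:\ \langle Fx,x-z\rangle\ge0\ \text{ for all }x\in C\}.\tag{2}$$

Continuity of $F$ gives $S_D\subset S$: replace $x$ in (2) by $z+\lambda(x-z)$, divide by $\lambda$, and let $\lambda\downarrow0$.

The extragradient method of Korpelevich [3] was designed for monotone operators. Vuong [10] proved its weak convergence for pseudomonotone, Lipschitz and sequentially weakly continuous operators. Liu and Yang [4] studied quasimonotone problems with $S_D\ne\emptyset$, using adaptive step sizes. Inertial iterations with one step of memory were analysed by Alvarez and Attouch [1] and, more generally, by Maulén, Fierro and Peypouquet [5]. Iyiola and Shehu [2] equipped the proximal point method with the two-step extrapolation

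$$t_n=y_n+\theta(y_n-y_{n-1})+\beta(y_{n-1}-y_{n-2}).\tag{3}$$

Pitea, Long, Thang and Nghia [9] combined (3) with an adaptive extragradient step (Algorithm 3.1 below). Their Theorem 3.1 gives weak convergence to a point of $S$ when Conditions 3.1–3.4 below hold, $F$ has no zero in $C$, and

$$0<\mu<\frac13,\qquad 0\le\theta<\frac{\sqrt{33}-5}{4},\qquad \max\Big\{\frac{2\theta^2+5\theta-1}{8\theta+8},\,7\theta-1\Big\}<\beta\le0.\tag{4}$$

Their proof constructs a five-term energy, checks the signs of two polynomials in $\theta,\beta$, and shows separately that the energy is nonnegative. Weak cluster points are then identified through cases and subcases. Peng, Luo and Adamu [8] follow the same plan for a method of Tseng type.

We prove the theorem of [9] without these verifications or case distinctions, and with (4) weakened to

$$0<\mu<1,\qquad\theta\ge0\ge\beta,\qquad s(1+s)<\frac{1-\mu}{1+\mu}(1-s)^2,\quad\text{where } s=\theta-\beta.\tag{5}$$

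The simplification has three sources.

- After a regrouping of (3), convexity lets us treat two-step inertia like one-step inertia of size $s$. The summation argument of [1] then gives boundedness and square-summable increments together.
- One extragradient inequality, stated for all $x\in C$, gives both the descent estimate and the inequality needed at cluster points.
- We perturb a test point in the direction of the operator values, as in [4, 9, 10], but keep the perturbation parameter fixed while passing to the limit. This removes the cases.

Section 2 collects elementary tools, Section 3 contains the proof, and Section 4 summarizes the outcome.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $P_C$ for the metric projection onto $C$. The map $P_C$ is nonexpansive, and $\langle v-P_Cv,x-P_Cv\rangle\le0$ for $v\in H$ and $x\in C$. For finitely many $c_i\ge0$ and $v_i\in H$, convexity of the squared norm gives

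$$\Big\|\sum_i c_iv_i\Big\|^2\le\Big(\sum_i c_i\Big)\sum_i c_i\|v_i\|^2.\tag{6}$$

**Definition 2.1.** The operator $F$ is *quasimonotone on $H$* if, for all $x,y\in H$, the inequality $\langle Fx,y-x\rangle>0$ implies $\langle Fy,y-x\rangle\ge0$.

The next two facts are standard.

**Lemma 2.1.** *If $t,g\in H$, $w=P_C(t-g)$ and $x\in C$, then*
$$\|w-x\|^2\le\|t-x\|^2-\|t-w\|^2+2\langle g,x-w\rangle.$$

*Proof.* We have $\|t-w\|^2+\|w-x\|^2-\|t-x\|^2=2\langle t-w,x-w\rangle\le2\langle g,x-w\rangle$. □

**Lemma 2.2.** *A real sequence $\{a_n\}$ converges if it is bounded below and $a_{n+1}\le a_n+e_n$ for all large $n$, where $e_n\ge0$ and $\sum e_n<\infty$.*

*Proof.* The sequence $a_n+\sum_{j\ge n}e_j$ is bounded below and eventually nonincreasing, and the tail sums tend to $0$. □

## 3. The Main Results

We work under the conditions of [9]. The inclusion $F(C)\subset C$, which also appears there, is not needed.

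**Condition 3.1.** *The set $S_D$ is nonempty.*

**Condition 3.2.** *For some $L>0$, $\|Fx-Fy\|\le L\|x-y\|$ for all $x,y\in H$.*

**Condition 3.3.** *If $v_k\in C$ and $v_k\rightharpoonup z$, then $Fv_k\rightharpoonup Fz$.*

**Condition 3.4.** *$F$ is quasimonotone in the sense of Definition 2.1.*

**Algorithm 3.1** ([9])**.** *Choose parameters $\mu\in(0,1)$ and $\theta\ge0\ge\beta$, a step size $\tau_1>0$, points $y_{-1},y_0,y_1\in H$, and nonnegative summable sequences $\{\alpha_n\}$, $\{\beta_n\}$. For $n\ge1$, define $t_n$ by (3) and set*

$$u_n=P_C(t_n-\tau_nFt_n),\qquad y_{n+1}=P_C(t_n-\tau_nFu_n),$$

$$\tau_{n+1}=\min\Big\{\mu\frac{\|t_n-u_n\|}{\|Ft_n-Fu_n\|},\ (1+\alpha_n)\tau_n+\beta_n\Big\},\tag{7}$$

*where the quotient is read as $+\infty$ if $Ft_n=Fu_n$.*

The version in [9] stops if $t_n=u_n$ or $Ft_n=0$. We omit this test, which has no effect on a run that produces an infinite sequence.

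We need three lemmas, concerning the step sizes, quasimonotonicity and inertia.

**Lemma 3.1.** *Let Condition 3.2 hold and let $\nu>\mu$. Then $\tau_n\ge c:=\min\{\tau_1,\mu/L\}$ for all $n$, and for all large $n$,*

$$\tau_n\|Ft_n-Fu_n\|\le\nu\|t_n-u_n\|.\tag{8}$$

*Proof.* By (7), $\tau_{n+1}\ge\min\{\mu/L,\tau_n\}$, so $\tau_n\ge c$. Hence (7) also gives $\log\tau_{n+1}\le\log\tau_n+\alpha_n+\beta_n/c$. By Lemma 2.2, $\log\tau_n$ converges, so $\tau_n/\tau_{n+1}\to1$. Now (8) follows from $\tau_{n+1}\|Ft_n-Fu_n\|\le\mu\|t_n-u_n\|$. □

**Lemma 3.2.** *Let Conditions 3.2–3.4 hold. Suppose that $v_k\in C$, $v_k\rightharpoonup z\in C$, $Fz\neq0$, and $\liminf_k\langle Fv_k,x-v_k\rangle\ge0$ for every $x\in C$. Then $z\in S_D$.*

*Proof.* Fix $x\in C$, and let $M$ be a common bound for $\|Fx\|$, $\|Fv_k\|$ and $\|x-v_k\|$. For $\varepsilon>0$ put $x_k=x+\varepsilon Fv_k$. Since $Fv_k\rightharpoonup Fz$,

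$$\liminf_k\langle Fv_k,x_k-v_k\rangle\ge\varepsilon\liminf_k\|Fv_k\|^2\ge\varepsilon\|Fz\|^2>0.$$

For large $k$, quasimonotonicity therefore gives

$$\begin{aligned}0\le\langle Fx_k,x_k-v_k\rangle&=\langle Fx,x-v_k\rangle+\varepsilon\langle Fx,Fv_k\rangle+\langle Fx_k-Fx,x_k-v_k\rangle\\&\le\langle Fx,x-v_k\rangle+\varepsilon M^2+L\varepsilon(1+\varepsilon)M^2.\end{aligned}$$

Let $k\to\infty$ and then $\varepsilon\downarrow0$ to obtain $\langle Fx,x-z\rangle\ge0$. □

**Lemma 3.3.** *Let $\theta\ge0\ge\beta$, $s=\theta-\beta$ and $\kappa\in(0,1]$ satisfy*
$$\delta:=\kappa(1-s)^2-s(1+s)>0.$$
*Let $\{y_n\}_{n\ge-1}$ be any sequence in $H$, and define $t_n$ by (3). Suppose that, for some $p\in H$ and $N\ge1$,*

$$\|y_{n+1}-p\|^2\le\|t_n-p\|^2-\kappa\|y_{n+1}-t_n\|^2\qquad(n\ge N).\tag{9}$$

*Then $\|y_n-y_{n-1}\|\to0$ and $\{\|y_n-p\|\}$ converges.*

*Proof.* Since $0<\delta\le1-3s$, we have $\theta\le s<1$. Put

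$$\varphi_n=\|y_n-p\|^2,\qquad a_n=\varphi_n-\theta\varphi_{n-1}-\beta\varphi_{n-2},$$
$$d_n=\|y_n-y_{n-1}\|^2,\qquad m_n=\theta d_n+|\beta|d_{n-1}.$$

By (3), the new increment is the convex combination

$$y_{n+1}-y_n=(1-s)\frac{y_{n+1}-t_n}{1-s}+\theta(y_n-y_{n-1})+|\beta|(y_{n-2}-y_{n-1}).$$

Apply (6) to this sum, and also to its last two terms, which add up to $t_n-y_n$. We get

$$\|y_{n+1}-t_n\|^2\ge(1-s)(d_{n+1}-m_n),\qquad\|t_n-y_n\|^2\le s\,m_n.\tag{10}$$

Next, regroup (3) as $t_n-y_n=s(y_n-y_{n-1})+|\beta|(y_{n-2}-y_n)$. Since

$$2\langle y_n-p,y_n-y_{n-1}\rangle=\varphi_n-\varphi_{n-1}+d_n,\qquad2\langle y_n-p,y_{n-2}-y_n\rangle\le\varphi_{n-2}-\varphi_n,$$

expanding $\|(y_n-p)+(t_n-y_n)\|^2$ and using (10) gives

$$\|t_n-p\|^2\le\varphi_n+\theta(\varphi_n-\varphi_{n-1})+\beta(\varphi_{n-1}-\varphi_{n-2})+s(d_n+m_n).$$

With this bound and the first inequality in (10), assumption (9) yields

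$$a_{n+1}-a_n\le s(d_n+m_n)-\kappa(1-s)(d_{n+1}-m_n)\qquad(n\ge N).\tag{11}$$

Let $k>N$ and $D_k=d_0+\dots+d_k$, and sum (11) over $N\le n<k$. On this range, $\sum d_n\le D_k$, $\sum m_n\le sD_k$ and $\sum d_{n+1}=D_k-D_N$. Hence $a_k+\delta D_k\le K:=a_N+\kappa(1-s)D_N$. As $\beta\le0$, this implies

$$\varphi_k+\delta D_k\le\theta\varphi_{k-1}+K.$$

By induction, $\varphi_k\le\max\{\varphi_N,K/(1-\theta)\}$. The same inequality then bounds $D_k$, so $\sum d_n<\infty$. In particular, $\|y_n-y_{n-1}\|\to0$.

The sequence $\{a_n\}$ is bounded and the right side of (11) is absolutely summable, so $\{a_n\}$ converges by Lemma 2.2. Finally, $\{y_n\}$ is bounded and its increments tend to zero, so

$$a_n-(1-\theta-\beta)\varphi_n=\theta(\varphi_n-\varphi_{n-1})+\beta(\varphi_n-\varphi_{n-2})\to0.$$

Since $1-\theta-\beta>0$, the sequence $\{\varphi_n\}$ converges. □

**Theorem 3.1.** *Let Conditions 3.1–3.4 hold, let $F$ have no zero in $C$, and let the parameters satisfy (5). Then the sequence $\{y_n\}$ of Algorithm 3.1 converges weakly to a point of $S_D\subset S$.*

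*Proof.* By (5), we can choose $\nu\in(\mu,1)$ such that $\kappa=(1-\nu)/(1+\nu)$ satisfies $s(1+s)<\kappa(1-s)^2$. Let $N$ be such that (8) holds for $n\ge N$.

**Step 1.** *For all $x\in C$ and $n\ge N$,*

$$\|y_{n+1}-x\|^2\le\|t_n-x\|^2-\kappa\|y_{n+1}-t_n\|^2+2\tau_n\langle Fu_n,x-u_n\rangle.\tag{12}$$

Nonexpansiveness of $P_C$ and (8) give $\|y_{n+1}-u_n\|\le\nu\|t_n-u_n\|$. Therefore

$$(1-\nu)\|t_n-u_n\|\le\|y_{n+1}-t_n\|\le(1+\nu)\|t_n-u_n\|.\tag{13}$$

Two applications of Lemma 2.1, and (8) with $2ab\le a^2+b^2$, give

$$\begin{aligned}
\|y_{n+1}-x\|^2&\le\|t_n-x\|^2-\|t_n-y_{n+1}\|^2+2\tau_n\langle Fu_n,x-y_{n+1}\rangle,\\
\|u_n-y_{n+1}\|^2&\le\|t_n-y_{n+1}\|^2-\|t_n-u_n\|^2+2\tau_n\langle Ft_n,y_{n+1}-u_n\rangle,\\
2\tau_n\langle Ft_n-Fu_n,y_{n+1}-u_n\rangle&\le\nu^2\|t_n-u_n\|^2+\|u_n-y_{n+1}\|^2.
\end{aligned}$$

Their sum is

$$\|y_{n+1}-x\|^2\le\|t_n-x\|^2-(1-\nu^2)\|t_n-u_n\|^2+2\tau_n\langle Fu_n,x-u_n\rangle,$$

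and the upper bound in (13) turns this into (12).

**Step 2.** *The sequence $\{\|y_n-p\|\}$ converges for each $p\in S_D$, and every weak cluster point of $\{y_n\}$ lies in $S_D$.*

For $x=p\in S_D$, the last term of (12) is nonpositive because $u_n\in C$. So Lemma 3.3 applies and proves the first claim. Since $S_D\neq\emptyset$, it also shows that $\{y_n\}$ is bounded and $\|y_n-y_{n-1}\|\to0$. By (3) and (13), the differences $t_n-y_n$, $y_{n+1}-t_n$ and $t_n-u_n$ then tend to zero in norm.

For arbitrary $x\in C$, (12) now gives

$$2\tau_n\langle Fu_n,x-u_n\rangle\ge\|y_{n+1}-x\|^2-\|t_n-x\|^2\to0.$$

As $\tau_n\ge c>0$, we get $\liminf_n\langle Fu_n,x-u_n\rangle\ge0$. If $y_{n_k}\rightharpoonup z$, then $u_{n_k}\rightharpoonup z$. Since $C$ is weakly closed, $z\in C$, and so $Fz\ne0$. Lemma 3.2 with $v_k=u_{n_k}$ shows that $z\in S_D$.

**Step 3.** *The sequence $\{y_n\}$ converges weakly.*

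We finish with Opial's argument [6]. If $p$ and $q$ are weak cluster points, then by Step 2 the sequence

$$\|y_n-p\|^2-\|y_n-q\|^2=2\langle y_n,q-p\rangle+\|p\|^2-\|q\|^2$$

converges. Along subsequences tending weakly to $p$ and to $q$, its limits are $-\|p-q\|^2$ and $\|p-q\|^2$. Hence $p=q$. The bounded sequence $\{y_n\}$ thus has exactly one weak cluster point. It converges weakly to this point, which lies in $S_D$. □

**Corollary 3.1** ([9, Theorem 3.1])**.** *Let Conditions 3.1–3.4 hold, let $F$ have no zero in $C$, and let the parameters satisfy (4). Then $\{y_n\}$ converges weakly to a point of $S$.*

*Proof.* From $7\theta-1<\beta\le0$ we get $\theta<1/7$. Hence

$$s<\theta+\frac{1-5\theta-2\theta^2}{8+8\theta}\le\theta+\frac{1-5\theta}{8}=\frac{1+3\theta}{8}<\frac15.$$

It follows that $\dfrac{s(1+s)}{(1-s)^2}<\dfrac38<\dfrac12<\dfrac{1-\mu}{1+\mu}$, so (5) holds. □

**Remark 3.1.** The range (5) is strictly larger than (4). For $\mu\le1/3$ it contains all $\theta\ge0\ge\beta$ with $\theta-\beta<\sqrt5-2\approx0.236$, whereas (4) forces $\theta<1/7$ and $|\beta|<1/8$. It also admits every $\mu\in(0,1)$ when $s$ is small enough.

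**Remark 3.2.** Several ingredients have close precedents.

- Lemma 3.1 is the usual step size estimate [4, 9]. The logarithm replaces an appeal to a lemma of Osilike and Aniagbosor [7].
- Lemma 3.2 is a form of [4, Lemma 3.3] and [9, Lemma 3.2], with a shorter proof.
- For $\beta=0$, Lemma 3.3 corresponds to the constant-parameter case of [5, Theorem 4], whose method goes back to [1]. The quantity $a_n$ is part of the energies in [2, 8, 9].
- Step 1 rests on Korpelevich's estimate [3]. The passage to the constant $(1-\nu)/(1+\nu)$ is known for Tseng's method; see, for example, [8, (4.8)–(4.11)].

## 4. Conclusions

The theorem of [9] follows from the single inequality (12). At points of $S_D$, it controls the iterates through an inertial estimate whose condition on $\theta\ge0\ge\beta$ involves only $\theta-\beta$. At arbitrary points of $C$, it identifies the weak cluster points. Under Conditions 3.1–3.4, and when $F$ has no zero in $C$, this proves weak convergence throughout the larger range (5).
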